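# Gossip Regression at the Cut-Set Limit in High Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $N$ agents on a connected graph $G=(V,E)$ who learn a $d$-dimensional linear model from streaming data with bounded noise. At each step one random edge is activated, and its endpoints send each other $b\ge1$ bits. Let $\beta=bt/(d|E|)$ and $\Phi(\beta)=\min_{S\ne\emptyset}|S|\,4^{\beta|\partial S|}$, where $\partial S$ is the edge boundary of $S\subseteq V$. Under any algorithm, some agent has worst-case mean square error $\Omega\big(d^2/(t\,\Phi(\beta))\big)$ at time $t$. For every $\eta\in(0,1)$ we give an algorithm, *pilot gossip*, under which every agent has error $O_\eta\big(d^2/(t\,\Phi((1-\eta)\beta))\big)$. This holds on every graph, provided that the agents know $G$ and $t$, that $t\ge C_\eta d$, and that either $d\ge C_\eta bN\log^2N$ or $t\ge C_\eta|E|(N/\delta)\log^3N$, where $\delta$ is the minimum degree. In this regime the cut-set bound gives the optimal gain from cooperation, with the exact constant in the exponent. We also give a variant that keeps the responses differentially private.

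## 1 INTRODUCTION

Agents that learn a common model can divide their mean square error by $N$ if they pool their data. When they communicate by gossip [2], the question is how much of this gain is available at a given time. For streaming linear regression, Liu, Liu and Başar [13] state the error bound $O\big(\sqrt{\log t/((1-\lambda_2)Nt)}\big)$, where $\lambda_2$ is the second eigenvalue of the expected gossip matrix $W$. Since $I-W$ has trace one, $1-\lambda_2\le1/(N-1)$. Their bound is therefore of order at least $\sqrt{\log t/t}$, which an isolated agent also achieves.

Later methods attain the centralized rate after a transient bounded through the spectral gap, with real-valued messages [11, 21] or compressed ones [12, 14, 17]. The closest work is that of Tyurin [22], who describes bandwidth-limited nonconvex optimization through minimum cuts and Steiner tree packings. His bounds match up to a factor $\log^{14}N$, within a class of zero-respecting methods. In information theory, cut-set lower bounds are known for decentralized estimation [24]. Protocols come within a factor two of the cut-set bound for lossy averaging on a star [20] and for exact summation on several topologies [25]. Optimal estimation rates under bit budgets are known when there is a fusion center [3].

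We show that for high-dimensional regression the cut-set bound is attained on every graph, up to a factor arbitrarily close to one in time and a constant factor in error. To our knowledge, this is the first such result for general networks. A summation protocol must both collect all inputs and distribute the answer. An estimator can ignore most inputs at the price of a constant factor in error. We collect data only from a few cheaply connected *pilot* groups and spend nearly all the bandwidth on distribution.

Unlike the algorithm of [13], ours uses knowledge of the graph. We do not determine the optimal error when both $d$ and $t$ are small compared with the network.

## 2 PROBLEM FORMULATION

Let $G=(V,E)$ be simple and connected, with $N\ge2$ vertices and minimum degree $\delta$. Each edge gives two opposite *arcs*. Logarithms are to base 2.

The data model is that of [13]. At step $s$, agent $i$ receives $x_i(s)$ and $y_i(s)=(\theta^*)^\top x_i(s)+z_i(s)$, where $\theta^*\in\mathbb R^d$ is arbitrary. The features are i.i.d. and uniform on the unit ball. The noise variables are i.i.d., independent of the features, centered, and bounded by $Z$.

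At each step an independent uniform edge is activated. We add the restriction that each endpoint sends the other exactly $b$ bits. The agents know $G$, $Z$ and the horizon $t$, and agent $i$ outputs $\vartheta_i(t)$. Define

$$\tau=\frac t{|E|},\qquad \beta=\frac{b\tau}{d},\qquad \Phi(\beta)=\min_{\emptyset\ne S\subseteq V}|S|\,4^{\beta|\partial S|}\in[1,N].$$

Thus $\beta$ is the expected number of bits per coordinate that cross an arc. Each agent starts from the following estimate.

**Algorithm 1 (Local Least Squares)**

> From the first $n$ samples, compute $\Sigma_i=\sum_{s\le n}x_i(s)x_i(s)^\top$ and $\hat\theta_i=\Sigma_i^{-1}\sum_{s\le n}x_i(s)y_i(s)$.

Put $\nu^2=C_0Z^2d/n$, with the absolute constant $C_0$ of Lemma 5.1.

## 3 PILOT GOSSIP

Pilot gossip (PG) aims at a variance reduction of order $K$ and reaches it in stages. Fix a small $\alpha\in(0,1/2]$ and a constant $U$ that is large in terms of $\alpha$. For $\log K\ge2U$, set

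$$u_k=\frac{\log K}{(1+\alpha)^k},\qquad m_k=K2^{-u_k},\qquad r_k=\frac{m_k}{m_{k-1}}=2^{\alpha u_k},$$

$$w_k=\lfloor(\tfrac12+\alpha)\log r_k\rfloor,\qquad R=\sqrt K,\qquad a_k=R\,2^{-\lceil u_k\rceil}.$$

Let $J$ be the last index with $u_J\ge U$. Then $m_0=1$, $m_J\ge4^{-U}K$ and $1\le J=O_\alpha(\log\log K)$.

Each coordinate follows a *plan*, which has two parts.

1. **Groups.** For $0\le j\le J$, the vertices are partitioned into level-$j$ groups with sizes in $[m_j,3m_j]$. Each group is assigned an agent, its *holder*. Level-0 groups are singletons and hold themselves. For $j\ge1$, a level-$j$ group $A$ is a union of level-$(j-1)$ groups, and a tree $T_A\subseteq G$ contains its holder and theirs.
2. **Branchings.** For $1\le k\le J$, there is a spanning forest whose trees are directed away from their roots. Let $o_k(v)$ be the root of the tree containing $v$, and let $P_k(v)$ be the level-$k$ group containing $o_k(v)$. The groups $P_k(v)$ are the level-$k$ *pilots*.

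Agents transmit residues and resolve the ambiguity with their current estimates. This is coding with side information [23], which was used for decentralized learning in [14, 17].

**Algorithm 2 (Pilot Gossip, one coordinate)**

> 1. Agent $v$ sets $\rho_v^0$ to its coordinate of $\hat\theta_v/\nu$. The residue of $\{v\}$ is $\rho_v^0\bmod R$.
> 2. Each pilot $P$, of level $k$ say, does the following, in parallel with the others. For $j=1,\dots,k$ and each level-$j$ group $A\subseteq P$, the holders of its level-$(j-1)$ subgroups round their residues to an adjacent multiple of $a_j$, randomly and without bias. The results are added modulo $R$ along $T_A$, giving the residue of $A$ at its holder. The final residue, written $\sigma_P\bmod R$, is sent back through these trees to all members of $P$.
> 3. For $k=1,\dots,J$:
>    - Each level-$k$ root $o$, with pilot $P$, finds the point $\hat\sigma\in\sigma_P+R\mathbb Z$ nearest to $|P|\rho_o^{k-1}$, and the integer $q_o$ nearest to $\sqrt{m_k}\,\hat\sigma/|P|$.
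>    - It sends $q_o\bmod 2^{w_k}$ down its tree.
>    - Each $v$ in that tree sets $\rho_v^k$ to the point of $(q_o+2^{w_k}\mathbb Z)/\sqrt{m_k}$ nearest to $\rho_v^{k-1}$.
> 4. Agent $v$ outputs $\nu\rho_v^J$.

PG takes $n=\lfloor\alpha t\rfloor$ and $K=\Phi((1-\eta)\beta)$, with $\alpha$ depending only on $\eta$. It runs Algorithm 2 for all coordinates in the remaining $t-n$ steps, using the plans and timetable of Section 5. If $\log K<2U$, or if agent $i$ has not finished by time $t$, then $\vartheta_i(t)=\hat\theta_i$.

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. Suppose that $t\ge C_\eta d$ and that*

$$\text{(a) } d\ge C_\eta\, bN\log^2N\qquad\text{or}\qquad\text{(b) } t\ge C_\eta|E|(N/\delta)\log^3N.$$

*Then under PG every agent $i$ satisfies*

$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\le\frac{C_\eta Z^2d^2}{t\,\Phi((1-\eta)\beta)}.$$

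**Theorem 3.2.** *There is an admissible noise law such that, for all $G,d,b,t$ and every algorithm,*

$$\max_i\,\sup_{\theta^*}\ \mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\ge\frac{Z^2d^2}{\pi^2\,t\,\Phi(\beta)}.$$

*This holds even with shared randomness and advance knowledge of all activations.*

Theorem 3.2 uses standard tools; the main contribution is Theorem 3.1. By Jensen's inequality, the square root of its bound controls both the bias and the mean error considered in [13]. Moreover $\Phi((1-\eta)\beta)\ge\Phi(\beta)^{1-\eta}$. Under the stated hypotheses, the optimal variance reduction thus lies between $\Phi(\beta)^{1-\eta}$ and $\Phi(\beta)$, up to constants.

**Time to centralized accuracy.** We have $\Phi(\beta)=N$ exactly when $t$ is at least

$$T^*=\frac{d|E|}{2b}\max_{\emptyset\ne S\subsetneq V}\frac{\log(N/|S|)}{|\partial S|}.$$

Under the hypotheses of Theorem 3.1, PG has the centralized error $O_\eta(Z^2d^2/(Nt))$ for $t\ge T^*/(1-\eta)$. For $t\le(1-\eta)T^*$, every algorithm loses a factor of order at least $(N/|S^*|)^\eta$, where $S^*$ attains the maximum. So the threshold is sharp when $|S^*|=o(N)$.

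For example, the edge connectivity of a connected vertex-transitive graph equals its degree [15]. All such graphs, from the ring to the complete graph, therefore have

$$\Phi(\beta)=\min\{N,\,16^{bt/(dN)}\},\qquad T^*=\frac{dN\log N}{4b}.$$

As conditions valid for all graphs, (a) and (b) are optimal up to logarithmic factors; see Section 5.4.

## 4 PRIVATE PILOT GOSSIP

As in [13], features are public and responses are private. Two data sets are neighbors if they differ in one response, by at most 1. PG uses the responses only through $\hat\theta_i$, so one perturbation per agent suffices.

**Algorithm 3 (Private Pilot Gossip)**

> Add independent Laplace noise of scale $\sqrt d/(\epsilon\lambda_{\min}(\Sigma_i))$ to each coordinate of $\hat\theta_i$. Run PG on the perturbed estimates with $\nu^2=C_0\big(Z^2d/n+d^3/(\epsilon^2n^2)\big)$.

**Theorem 4.1.** *The messages and outputs of Algorithm 3 are jointly $\epsilon$-differentially private. Under the hypotheses of Theorem 3.1, every agent satisfies*

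$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\le\Big(Z^2+\frac{d^2}{\epsilon^2t}\Big)\frac{C_\eta d^2}{t\,\Phi((1-\eta)\beta)}.$$

Privacy thus costs only a constant factor once $t\ge d^2/(\epsilon Z)^2$.

## 5 PROOFS

Inequalities between explicit functions of $u_k$ below hold because $u_k\ge U$ and $U$ is large. We often use $u_k+1/\alpha\le u_{k-1}\le\frac32u_k$.

### 5.1 Accuracy of a plan

Fix a coordinate, and let $\theta$ be that coordinate of $\theta^*/\nu$.

**Lemma 5.1.** *If $n\ge30d$ and $C_0$ is a large enough absolute constant, then $\rho_v^0-\theta$ is centered and has fourth moment at most 1. With probability at least $1-e^{-n}$ it equals a variable $\xi_v$, depending only on agent $v$, with $\mathbb Ee^{s\xi_v}\le e^{s^2}$ for $|s|\le1$.*

*Proof.* Theorem 4 of Mourtada [16] gives the following. If an isotropic vector has one-dimensional marginal densities at most 1 and $n\ge6d$, its sample covariance satisfies $\Pr(\lambda_{\min}\le s)\le(C's)^{n/6}$ for $0<s<1$, with $C'$ absolute. This applies to $\sqrt{d+2}\,x_v(1)$, whose marginals are log-concave with variance one.

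Hence $\Lambda=\lambda_{\min}(\Sigma_v)$ satisfies $\mathbb E\Lambda^{-4}=O((d/n)^4)$, and $\Pr(\Lambda<cn/d)\le e^{-n}$ for an absolute $c>0$. Given the features, Hoeffding's lemma shows that each coordinate of $\hat\theta_v-\theta^*$ is centered and sub-Gaussian with variance proxy $Z^2/\Lambda$. Take $\xi_v=(\rho_v^0-\theta)\mathbf 1\{\Lambda\ge cn/d\}$. ∎

**Lemma 5.2.** *If $n\ge\max\{30d,8\log K\}$, then $\mathbb E(\rho_i^J-\theta)^2\le7/m_J$ for every plan and every agent $i$.*

*Proof.* Since $R$ is a multiple of each $a_j$, rounding commutes with reduction modulo $R$. We may therefore take $\sigma_P$ to be $\sum_{v\in P}\rho_v^0$ plus all the rounding errors. Put $\mu_P=\sigma_P/|P|$.

Level $j$ contributes at most $|P|/m_{j-1}$ rounding errors. Given the data and earlier roundings, each is centered and lies in an interval of length $a_j$. Also $\sum_ja_j^2/m_{j-1}\le\sum_j2^{-u_j/2}\le1$. It follows that $\mathbb E(\mu_P-\theta)^2\le2/|P|$.

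By Hoeffding's lemma, $\sum_{v\in P}\xi_v$ plus the rounding errors has moment generating function at most $e^{2s^2|P|}$ for $|s|\le1$. Take $s=\pm|P|^{-1/2}$ and put $g_k=u_k^2$. For a level-$k$ pilot, $|P|\le K$ gives

$$\Pr\big(|\mu_P-\theta|>g_k/\sqrt{m_k}\big)\le2e^{2-g_k}+Ke^{-n}\le2^{-6u_k}.\tag{1}$$

This also holds for $k=0$, with $P_0(v)=\{v\}$ and $\mu_{\{v\}}=\rho_v^0$.

Set $V_J=\{i\}$ and $V_{k-1}=V_k\cup\{o_k(v):v\in V_k\}$. Then $|V_k|\le2^{J-k}\le2^{u_k}$. Call level $k$ *good* if $|\mu_{P_k(v)}-\theta|\le g_k/\sqrt{m_k}$ for all $v\in V_k$. By (1), it is bad with probability at most $2^{-5u_k}$.

We claim that if levels $0,\dots,k$ are good, then each $v\in V_k$ satisfies

$$|\rho_v^k-\mu_{P_k(v)}|\le1/\sqrt{m_k},\qquad\text{and hence}\qquad|\rho_v^k-\theta|\le2g_k/\sqrt{m_k}.\tag{2}$$

This is clear for $k=0$. For $k\ge1$, both $v$ and $o=o_k(v)$ lie in $V_{k-1}$, so their previous errors are at most $5g_k/\sqrt{m_{k-1}}$. With $P=P_k(v)$,

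$$\big|\sigma_P-|P|\rho_o^{k-1}\big|\le\frac{18g_km_k}{\sqrt{m_{k-1}}}\le18g_k2^{-u_k/4}R<\frac R2.$$

Thus $\hat\sigma=\sigma_P$. Next, $|q_o-\sqrt{m_k}\rho_v^{k-1}|\le7g_k\sqrt{r_k}<2^{w_k-1}$. So $\rho_v^k=q_o/\sqrt{m_k}$, which proves (2).

Whether or not decoding succeeds, stage $k$ moves an estimate by at most $2^{w_k-1}/\sqrt{m_k}\le2^{u_k-1}/\sqrt K$. Stages $k,\dots,J$ together move it by at most $2^{u_k}/\sqrt K$. We split the mean square error into three cases.

- If all levels are good, (2) bounds the contribution by $2(2/m_J)+2/m_J=6/m_J$.
- If the first bad level is $k\ge1$, then (2) at level $k-1$ bounds the final error by $2^{u_k+1}/\sqrt K$. The contribution is at most $4\cdot2^{-3u_k}/K$.
- If level 0 is bad, the final error is at most $|\rho_i^0-\theta|+\sqrt K$. By Cauchy–Schwarz, the contribution is at most $2K^{-5/2}+2K^{-4}$.

The bad cases sum to at most $1/K\le1/m_J$. ∎

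### 5.2 Plans that meet the cut-set bound

The *load* of an arc is the number of bits it carries in Algorithm 2. The *depth* of a plan is the number of synchronous rounds needed with unlimited bandwidth. In this subsection assume $K\le\Phi(\gamma)$. Then

$$K\le N,\qquad \log(K/|S|)\le2\gamma|\partial S|\ \text{ for all }S\ne\emptyset,\qquad\log K\le2\gamma\delta.\tag{3}$$

**Lemma 5.3.** *For any arc lengths $\ell_e\ge0$ with sum $L$, there is a plan with*

$$\sum_e\ell_e\,\mathrm{load}(e)\le(1+27\alpha)\gamma L.$$

*Its depth is at most $h=O_\alpha(JN/\delta)$ and its loads are at most $B=O_\alpha(J\log K)$, where $h$ and $B$ do not depend on $\ell$.*

*Proof.* Call the left side the *cost*. Give each edge the length $\bar\ell$ equal to the sum of its two arc lengths.

**Step 1: shortcuts.** We use a greedy clustering familiar from facility location. Let $\Gamma_v$ be the neighbors of $v$ along its $\lceil\delta/2\rceil$ shortest edges, and let $\kappa_v$ be the largest of these lengths. At least $\delta/2$ edges at $v$ have length at least $\kappa_v$, so $\sum_v\kappa_v\le4L/\delta$.

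Scan the vertices by increasing $\kappa_v$. Make $v$ a *center* if $\Gamma_v$ is disjoint from the sets of all earlier centers. There are at most $2N/\delta$ centers. Each $v$ has a path $\pi_v$ to a center with at most two edges and length at most $2\kappa_v$. Thus

$$\sum_v\bar\ell(\pi_v)\le8L/\delta.\tag{4}$$

**Step 2: groups.** We use the greedy forests of [10]; see also [9]. Run Kruskal's algorithm with lengths $\bar\ell$. Let $F_j$ consist of the accepted edges for which at least one of the two merging components has fewer than $m_j$ vertices. Then $F_j\subseteq F_{j+1}$.

By induction over the merges, a Kruskal component with fewer than $m_j$ vertices is connected in $F_j$, and any other splits into $F_j$-components of size at least $m_j$. So all final components of $F_j$ have size at least $m_j$.

Let $\mathcal P_x$ be the components formed by the edges of length at most $x$. Each edge of $F_j$ reduces the number of Kruskal components smaller than $m_j$, and no merge increases it. Hence

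$$\bar\ell(F_j)\le\int_0^\infty\#\{S\in\mathcal P_x:|S|<m_j\}\,dx.$$

If $|S|<m_j$, then $u_j<\log(K/|S|)$. A geometric sum and (3) give $\sum_{j:\,m_j>|S|}\lceil u_j\rceil\le6\gamma|\partial S|/\alpha$. In particular, $\sum_{j\ge1}\lceil u_j\rceil\le6\gamma\delta/\alpha$. Also $\int_0^\infty\sum_{S\in\mathcal P_x}|\partial S|\,dx\le2L$. For $G_j=F_j\cup\bigcup_v\pi_v$, these bounds and (4) give

$$\sum_{j=1}^J\lceil u_j\rceil\,\bar\ell(G_j)\le\frac{12\gamma L}\alpha+\frac{48\gamma L}\alpha=\frac{60\gamma L}\alpha.\tag{5}$$

On a path in $G_j$ with fewest edges between its ends, at most five vertices share a center. So each component of $G_j$ has a breadth-first spanning tree of diameter at most $20N/\delta$.

We form the level-$j$ groups within each such tree. Inductively, each level-$(j-1)$ group lies with its holder in one component of $G_j$. Attach it to its holder as an auxiliary leaf, weighted by its size, which is at most $3m_{j-1}\le m_j$. The total weight of the tree is at least $m_j$.

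While the weight exceeds $3m_j$, take a deepest vertex whose subtree weighs more than $m_j$. Remove its child subtrees one at a time until the removed weight lies in $[m_j,2m_j)$. They form a group, whose tree consists of these subtrees joined at that vertex. What remains at the end is a group of weight in $[m_j,3m_j]$. Delete the auxiliary leaves and choose any vertex of $T_A$ as the holder of $A$. The level-$j$ trees are edge-disjoint subgraphs of $G_j$.

Using a level-$k$ group $P$ as a pilot puts at most $\lceil u_j\rceil$ bits on each arc of $T_A$, for each level-$j$ group $A\subseteq P$. By (5), for each $k$, the costs of all level-$k$ groups as pilots sum to at most $60\gamma L/\alpha$.

**Step 3: branchings and pilots.** We use the dual construction for optimum branchings [7]. Maintain numbers $y_S\ge0$ such that every arc $e$ satisfies $\sum_{S:\,e\text{ enters }S}y_S\le\ell_e$. Call $e$ *tight* if equality holds.

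Start from the partition into singletons. For each new part $S\ne V$, raise $y_S$ from zero until some entering arc $e_S$ is tight. The arcs $e_S$ contain a directed cycle on the current parts. Merge the parts on that cycle into a new part, whose *children* they are. Repeat until $V$ is formed. The parts that occur form a laminar family $\mathcal L$. Summing the constraints over all arcs gives

$$\sum_Sy_S|\partial S|\le L.\tag{6}$$

For $C\in\mathcal L$ and nonempty $O\subseteq C$, there is a branching of tight arcs on $C$, with root set $O$, that enters each member of $\mathcal L$ inside $C$ at most once and enters none that meets $O$. To build it, recurse in each child $S$ that meets $O$, with roots $O\cap S$. For every other child $S$, include $e_S$ and recurse with its head as the root. Some child meets $O$, so the cycle is broken and all vertices are reached. A subset of $S$ entered by $e_S$ contains its head, and so is not entered again. For $C=V$, tightness bounds the length of this branching by $\sum_{S\cap O=\emptyset}y_S$.

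At level $k$, call a member of $\mathcal L$ *large* if its size is at least $r_km_k=K2^{-(1-\alpha)u_k}$. The set $V$ is large. Choose one uniformly random root in each minimal large set, and use the branching above. Every large set contains a root.

If $S$ is not large at some level, let $k$ be the first such level. Then $(1-\alpha)u_k<\log(K/|S|)$, so (3) gives

$$\sum_{j\ge k}w_j\le(\tfrac12+\alpha)(1+\alpha)u_k\le\frac{(1+2\alpha)(1+\alpha)}{1-\alpha}\gamma|\partial S|\le(1+10\alpha)\gamma|\partial S|.$$

By (6), the $J$ branchings together cost at most $(1+10\alpha)\gamma L$, for every choice of roots.

Minimal large sets are disjoint, so each vertex is a level-$k$ root with probability at most $1/(r_km_k)$. A level-$k$ group is thus a pilot with probability at most $3/r_k$. The expected cost of all pilots is at most

$$\frac{60\gamma L}\alpha\sum_k\frac3{r_k}\le\frac{360\cdot2^{-\alpha U}}{\alpha}\gamma L\le\alpha\gamma L.$$

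Fix roots for which their cost is at most $\alpha\gamma L$.

**Step 4: depth.** Let $p=\lceil1/\alpha\rceil$. In each branching, mark the vertices whose depth lies in one residue class modulo $p$. By (4), we can choose the class so that their paths $\pi_v$ have total length at most $8\alpha L/\delta$. Add both orientations of these paths.

Follow the old path from a root to any vertex. At a marked vertex, jump through its center, in at most four steps, to the last marked vertex on the path with the same center, and continue. There is at most one jump per center, and at most $p$ steps separate jumps. So every vertex is within $(p+4)2N/\delta+p$ steps of a root.

Replace the branching by a breadth-first branching of the enlarged digraph with the same roots. The set of pilots is unchanged. Since $\sum_kw_k\le\log K\le2\gamma\delta$, the added cost is at most $16\alpha\gamma L$. The total cost is at most $(1+27\alpha)\gamma L$.

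All trees now have depth $O_\alpha(N/\delta)$, which gives $h$. For each $k$, an arc carries at most $\sum_j\lceil u_j\rceil$ bits for the level-$k$ pilots and $w_k$ bits for the branching, which gives $B$. ∎

**Lemma 5.4.** *For every $q\ge1$ there is a list of $q$ plans of depth at most $h$ whose total load on each arc is at most*

$$Q=(1+\alpha)\Big((1+27\alpha)\gamma q+\frac B\alpha\ln(2|E|)\Big).$$

*Proof.* We use exponential lengths, as in [18]. If arc $e$ has accumulated load $L_e$, choose the next plan by Lemma 5.3 with $\ell_e=(1+\alpha)^{L_e/B}$. Since $(1+\alpha)^x\le1+\alpha x$ on $[0,1]$, the sum of the lengths grows by a factor at most $\exp(\alpha(1+27\alpha)\gamma/B)$. It starts at $2|E|$. After $q$ plans, take logarithms and use $\ln(1+\alpha)\ge\alpha/(1+\alpha)$. ∎

### 5.3 Proofs of Theorems 3.1 and 4.1

Choose $\alpha$ so small that

$$(1+\alpha)^2(1+27\alpha)(1-\eta)+\alpha\le(1-\alpha)^2.\tag{7}$$

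For large $C_\eta$ we have $n\ge30d$. If $\log K<2U$, Lemma 5.1 already proves Theorem 3.1. Otherwise put $\gamma=\min\{(1-\eta)\beta,\log K\}$. Every nonempty proper subset has nonempty boundary, so $K\le\Phi(\gamma)$.

Either hypothesis gives

$$\tau\ge\tfrac12C_\eta(N/\delta)\log K\log^2N.\tag{8}$$

For (b), use $K\le N$. For (a), use $\log K\le2\beta\delta=2b\tau\delta/d$. In particular $n\ge8\log K$, so Lemma 5.2 applies.

**Timetable.** Take $h$ to be an integer. Split the coordinates into $D=\lceil h/\alpha\rceil$ batches of size at most $q=\lceil d/D\rceil$. Every batch uses the list from Lemma 5.4, and successive batches start one round apart. All finish within $H=D+h\le(1+\alpha)D$ rounds. In any round, different batches are at different steps of the same list, so an arc carries at most $Q$ bits.

Send each round's message as $s=\lceil Q/b\rceil+1$ packets of $b$ bits, padding if necessary. The first packet is a start signal, and an idle agent sends zeros. From $q\le d/D+1$ and $\gamma\le\log K$,

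$$sH\le(1+\alpha)^2(1+27\alpha)\frac{\gamma d}b+O_\alpha(hJ\log K\log N).$$

Here $\gamma d/b\le(1-\eta)\tau$. Since $J^2=O_\alpha(\log N)$, (8) bounds the last term by $\alpha\tau$ for large $C_\eta$. By (7), $sH\le(1-\alpha)^2\tau$.

**Random activations.** We use the synchronizer of [1]: an agent starts a round once it has sent and received all messages of the previous round. After two neighbors have both completed round $r-1$, a further $s$ activations of their edge complete their exchange for round $r$.

Unroll this recursion from agent $i$, choosing at each round an incident edge and one of its endpoints. The finishing time of $i$ is at most a maximum over at most $(2N)^H$ fixed sequences of $H$ edges. For each sequence we wait for $s$ activations of its first edge, then $s$ of its second, and so on. This is the waiting time for $sH$ successes in independent trials with success probability $1/|E|$.

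The expected number of successes in $t-n$ steps is at least $(1-\alpha)\tau$. Chernoff's bound and (8) give

$$\Pr(i\text{ has not finished})\le(2N)^He^{-\alpha^2\tau/4}\le1/N.$$

This event is independent of the data. Lemmas 5.1 and 5.2 now give

$$\mathbb E\|\vartheta_i(t)-\theta^*\|_2^2\le d\nu^2\Big(\frac7{m_J}+\frac1N\Big)\le\frac{8\cdot4^Ud\nu^2}{K},$$

which proves Theorem 3.1.

For Theorem 4.1, changing one response by at most 1 changes $\hat\theta_i$ by at most $\sqrt d/\lambda_{\min}(\Sigma_i)$ in $\ell_1$ norm. Privacy follows from the Laplace mechanism and post-processing [6]. A Laplace variable of scale $c$ has fourth moment $24c^4$, and its moment generating function at $x$ is at most $e^{2c^2x^2}$ for $|cx|\le1/2$. So the proof of Lemma 5.1 applies to the perturbed estimates with the new $\nu$. The rest of the argument uses the estimates only through that lemma and their independence. ∎

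### 5.4 Proof of Theorem 3.2

We combine a cut-set argument [20, 24] with Efroimovich's entropic form of the Cramér–Rao bound [8], which we derive for this model.

Take the noise density $Z^{-1}\cos^2(\pi z/(2Z))$ on $[-Z,Z]$. Its Fisher information is $\pi^2/Z^2$. Draw $\theta^*\sim\mathcal N(0,aI_d)$. Fix a nonempty $S$, and let $\mathcal D_S$ be the data of its agents.

The score of the posterior given $\mathcal D_S$ is the sum of the prior score and the sample scores, and these are orthogonal. So the expected Fisher information of the posterior is at most

$$I=d/a+\pi^2|S|t/Z^2.$$

Stam's inequality [4, 19] states that a density $p$ with finite second moment and $\sqrt p\in H^1(\mathbb R^d)$ has differential entropy $\mathsf h(p)\ge\frac d2\log\big(2\pi ed/\!\int\|\nabla p\|^2/p\big)$. It applies because the square root of the posterior is a Gaussian times a bounded Lipschitz function. By Jensen's inequality,

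$$\mathsf h(\theta^*\mid\mathcal D_S)\ge\tfrac d2\log(2\pi ed/I).$$

Condition on all activations and random seeds. A fixed number $M$ of bits then enters $S$, and the output of any $i\in S$ is a function of $\mathcal D_S$ and these bits. They lower the conditional entropy by at most $M$. On the other hand, mean square error $\mathcal E$ forces the remaining entropy to be at most $\frac d2\log(2\pi e\,\mathcal E/d)$, by the Gaussian maximum-entropy bound [5]. Hence

$$\mathcal E\ge\frac{d^2}I\,4^{-M/d}.\tag{9}$$

Now $\mathbb EM=\beta d|\partial S|$. Average (9) using convexity, let $a\to\infty$, and choose $S$ attaining $\Phi(\beta)$. ∎

**Necessity of a condition such as (a) or (b).** On the ring, let $S$ be the set of agents with a time-ordered path of activations to $i$. Traced backward in time, $S$ grows by one with probability at most $2/|E|$ per step, so $\mathbb E|S|\le1+2\tau$. Given the activations and seeds, the output of $i$ depends only on $\mathcal D_S$. Thus (9) holds with $M=0$, and the worst-case error is at least $Z^2d^2/(\pi^2t(1+2\tau))$.

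Centralized accuracy on the ring therefore requires $\tau=\Omega(N)$, whereas $T^*/|E|=d\log N/(4b)$. For $b=1$ and $d\log N\ll\tau\ll N$, no algorithm satisfies the conclusion of Theorem 3.1.
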